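# When Random Commands Replace Exploration: Sharp Regret Bounds for Online Controller Learning under a Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking controllers are often trained on hardware with randomly drawn commands and no exploration noise. We determine how far this randomness can replace exploration. The plant is an unknown causal system that may be discontinuous and have hidden states. The commands are generated from a Gaussian seed, the controller is smooth in its parameters and in the seed, and the cost is bounded and smooth in the seed.

Our starting point is that a change of controller can be exchanged for a change of command without altering anything the plant experiences. This gives an exact policy gradient for deterministic feedback controllers that uses no model, critic or action noise. It holds whenever the smallest singular value $\sigma$ of the controller's command Jacobian satisfies $\mathbb E\sigma^{-2}<\infty$.

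Suppose further that the expected cost is smooth and satisfies a Polyak–Łojasiewicz condition, and that $\mathbb P(\sigma\le s)=O(s^k)$ under the optimal controllers. One algorithm, which tunes a vanishing dither without knowing $k$, then has regret $O(T^{(4-k)/(8-k)})$ for $k<4$, $O(\log^2T)$ for $k=4$, and $O(\log T)$ for $k>4$. For every integer $k$, this rate is minimax optimal among learners that choose their controller before the command is drawn. For controllers with a time-varying linear feedforward layer, we also bound the generic value of $k$ from below by counting the layer's connections.

## 1 Introduction

Training a controller directly on a robot avoids the errors of a simulator, but every experiment must then be run on the machine. Noise added to the motor commands is costly there, because it degrades tracking and loads the actuators.

Nan et al. (2025) trained an excavator and a soft arm within hours using deterministic policies. They differentiate a learned dynamics model along measured trajectories, and they attribute the richness of their data to random commands and randomly initialized policies. That explanation is empirical. Their regret bound depends on the accumulated error of the model gradient, which their analysis does not control in closed loop. They also identify discontinuous dynamics and sparse rewards as being outside the present reach of their method.

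This raises a question that precedes the choice of any model: **when do random commands contain enough information to optimize a controller, and how much exploration is needed when they do not?**

The answer rests on a special feature of commands. A disturbance acts on the plant in an unknown way. A command reaches the plant only through the controller, which is known. If a second controller, given a slightly different command, would have produced the same actions from the recorded outputs, then the recorded episode is also an episode of that second controller. Comparing the two controllers therefore reduces to comparing the likelihoods and costs of two commands. The plant never has to be differentiated.

The exchange becomes ill-conditioned where the controller stops responding to the command in some direction of action space. We show that the frequency of this event determines the minimax regret.

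### 1.1 Contributions

Throughout, the plant is only required to be causal and measurable, while the controller and cost satisfy Assumption 1. The regret results also use Assumption 2, which asks for smoothness and a Polyak–Łojasiewicz (PL) inequality for the *expected* cost.

1. **An exact gradient without action noise (Theorem 1).** If $\mathbb E\sigma^{-2}<\infty$, the expected cost of a deterministic controller is differentiable, and one ordinary episode gives an unbiased estimate of its gradient. The variance is finite if $\mathbb E\sigma^{-4}<\infty$.

2. **The minimax regret (Theorems 2 and 3).** If $\mathbb P(\sigma\le s)=O(s^k)$ under the optimal controllers, the optimal worst-case regret over $T$ episodes has the following order.

   | $k$ | 0 | 1 | 2 | 3 | 4 | $\ge5$ |
   |---|---|---|---|---|---|---|
   | Regret | $T^{1/2}$ | $T^{3/7}$ | $T^{1/3}$ | $T^{1/5}$ | $\log^2T$ | $\log T$ |

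   One algorithm attains all entries without knowing $k$, even from an initial controller that ignores the command. For $k\le3$, regret remains polynomial when any fixed number of derivatives of the plant's transition probabilities are bounded.

3. **A design rule (Theorem 4 and Corollary 5).** Suppose that $m$ actuators have free time-varying biases and linear gains on a window of $w$ commands of dimension $q\ge m$, drawn from a nondegenerate squashed Gaussian process. Then almost every controller satisfies the condition above for all $k<qw-m+1$. With weight decay toward a random initialization, and Assumption 2 for the penalized objective, the regret for that objective is logarithmic once $qw-m\ge4$.

Section 2 reviews earlier work. Section 3 gives the algorithm and its analysis, and Section 4 treats controllers with lookahead. Section 5 discusses learned models and limitations. Two longer proofs are in the Appendix.

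## 2 Related Work

### 2.1 Online Learning for Control

Ma et al. (2024) obtain $O(\sqrt T)$ local regret when a sufficiently accurate approximate model is supplied. Lin et al. (2024) couple policy optimization with online estimation for smooth time-varying systems, and use random state disturbances to bound the error of the model derivatives. Nan et al. (2025) assume smoothness and a PL inequality for every reference trajectory, and analyze the model and policy updates separately.

For unknown linear-quadratic systems, the minimax regret is of order $\sqrt T$ (Simchowitz and Foster 2020). The same lower bound holds for smooth strongly convex optimization from noisy function values (Shamir 2013).

### 2.2 Learning with Little Exploration

Diverse contexts can make greedy algorithms effective in linear bandits (Kannan et al. 2018; Bastani et al. 2021). Certainty equivalence can achieve polylogarithmic regret in degenerate linear-quadratic problems (Vignola et al. 2026).

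The closest nonlinear result is that of Wang et al. (2025), who prove polylogarithmic regret when the optimal policy is persistently exciting. They require a known smooth parametric family containing the dynamics, Gaussian process noise, and an initial policy that identifies the parameters. Like them, we impose an excitation condition only at the optimum. We need no model family or identifying policy, and we also determine the intermediate rates. The assumptions are not nested: they solve the policy optimization problem for each estimated model exactly, whereas we use a PL inequality and random commands.

### 2.3 Gradients of Unknown or Discontinuous Systems

Likelihood-ratio policy gradients require randomized actions (Williams 1992), and deterministic policy gradients require the action derivative of a critic (Silver et al. 2014). Pathwise derivatives can be biased at discontinuities (Suh et al. 2022). Iterative feedback tuning obtains gradients for linear plants through additional experiments (Hjalmarsson et al. 1998).

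Our estimator combines two older ideas. One is the fictitious reference of unfalsified control, the command under which another controller would have reproduced the data (Safonov and Tsao 1997). The other is to move a parameter into a sampling density, as in the push-out method (Rubinstein 1992), Malliavin weights (Fournié et al. 1999), and the generalized likelihood ratio method (Peng et al. 2018). Those methods differentiate a known smooth map of the random input. Here the closed-loop map from commands to actions is unknown and may be discontinuous. We show that differentiating the controller with the outputs held fixed is enough.

The dithered estimator is a Stein control variate in the command; Liu et al. (2018) use such variates in the action. Ridge regularization of a Malliavin matrix appears in Hairer and Mattingly (2006).

## 3 Methodology

### 3.1 Problem Formulation

An episode has actions $u_0,\dots,u_{H-1}\in\mathbb R^m$ and outputs

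$$
y_0=f_0(\omega),\qquad y_{h+1}=f_{h+1}(u_0,\dots,u_h,\omega).
$$

The maps $f_h$ are unknown and measurable, with values in Euclidean spaces, and $\omega$ collects the plant's randomness. We include $u_h$ in $y_{h+1}$. Delays, hysteresis, saturation and contact are all allowed.

Commands are known functions of $y_0$ and a seed $r\sim\mathcal N(0,I_N)$ that is independent of $\omega$. We write $\gamma$ for the density of $r$, and absorb the command generator into the controller and the cost. The actions are

$$
u_h=\pi_{\phi,h}(y_{0:h},r)+b_h .
$$

Here $\phi$ belongs to a compact convex set $\Phi\subset\mathbb R^p$, and $b\in\mathbb R^M$, with $M=mH$, is an optional probing offset. Put $\theta=(\phi,b)$ and stack the right-hand sides as $\Pi_\theta(y,r)=\pi_\phi(y,r)+b$. For a known cost $c$, define

$$
G(\theta)=\mathbb E_\theta\,c(y,r),\qquad G(\phi)=G(\phi,0),\qquad G^\star=\min_{\phi\in\Phi}G(\phi).
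$$

We identify $\phi$ with $(\phi,0)$ throughout, and write $\Phi^\star$ for the set of minimizers.

A learner chooses $\theta_t$ from past episodes and its own randomness. A fresh pair $(r,\omega)$ is then drawn, and the learner observes $(y,r)$. Its regret, including the cost of probing, is

$$
R_T=\sum_{t=1}^T\mathbb E\,[G(\theta_t)-G^\star].
$$

**Assumption 1 (controller and cost).** There are an open convex set $\Phi^\circ\supset\Phi$ and $L\ge1$ such that the following hold for every $y$. The map $(\theta,r)\mapsto\Pi_\theta(y,r)$ is $C^2$ for $\phi\in\Phi^\circ$, and its first two derivatives have operator norm at most $L$. The function $c(y,\cdot)$ is $C^1$, with $|c|\le L$ and $|\nabla_rc|\le L$. Both are measurable in $y$.

In particular, the cost may contain a sparse success indicator reported by the plant.

**Assumption 2 (expected cost).** There are $0<\mu\le\beta$ such that:

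1. $G$ has a $\beta$-Lipschitz gradient on $\Phi^\circ\times\mathbb R^M$.
2. $\nabla_\phi G=0$ on $\Phi^\star$, and for all $\phi\in\Phi$,
$$
\operatorname{dist}\big(0,\nabla_\phi G(\phi)+\mathsf N_\Phi(\phi)\big)^2\ge2\mu\,(G(\phi)-G^\star),
$$
where $\mathsf N_\Phi$ is the normal cone of $\Phi$.

At interior points, the last inequality is the usual PL condition.

**All derivatives of $\pi$, $\Pi$ and $c$ are taken with $y$ held fixed.** Define

$$
P=\partial_r\pi_\phi,\qquad J=\partial_\phi\pi_\phi,\qquad \Gamma=PP^\top,\qquad \sigma=\sqrt{\lambda_{\min}(\Gamma)},
$$

$$
W_\delta(\theta)=\mathbb E_\theta(\sigma^2+\delta)^{-2}.
$$

The number $\sigma\le L$ can be computed after each episode.

**Definition.** A problem has *responsiveness index* $k\ge0$, with constant $\kappa$, if

$$
\mathbb P_{\phi^\star}(\sigma\le s)\le\kappa s^k\qquad\text{for all }s>0,\ \phi^\star\in\Phi^\star .
$$

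Every problem has index $0$.

In Section 3, unless stated otherwise, $C$ denotes a constant bounded by a polynomial in $H,m,N,L,\beta,1/\mu$. It has no further dependence on the plant or on $p$. Constants in results that use only Assumption 1 do not involve $\beta$ or $\mu$.

### 3.2 Algorithm

Run one episode with offset $b=\delta z$, where $z\sim\mathcal N(0,I_M)$. On the recorded outputs, compute

$$
V=P^\top(\Gamma+\delta I)^{-1}J,
$$

$$
\widehat g=c\,\Big(V^\top r-\operatorname{div}_rV+J^\top(\Gamma+\delta I)^{-1}z\Big)-V^\top\nabla_rc. \tag{1}
$$

The divergence is taken column by column. For $\delta=0$ we set $z=0$ and require $\sigma>0$.

The matrix $V$ translates parameter changes into command changes. The term containing $z$ accounts for the part that is not translated. Notice that the ridge parameter is the dither's standard deviation, not its variance.

For example, let $\pi_\phi(y,r)=Kr+\pi^{\rm fb}_\phi(y)$ with a fixed matrix $K$ of full row rank. At $\delta=0$, (1) reduces to

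$$
\widehat g=J^\top(KK^\top)^{-1}K\,(c\,r-\nabla_rc).
$$

**Algorithm 1.** Choose $\phi_1\in\Phi$ and set $S_1=1$. For $t=1,2,\dots$:

1. Set $\delta_t=\sqrt{S_t}/t$ and draw $z_t\sim\mathcal N(0,I_M)$.
2. Run an episode with $\theta_t=(\phi_t,\delta_tz_t)$. Compute $\widehat g_t$ from (1), and the singular value $\sigma^{(t)}$.
3. With $\eta_t=18/(\mu(t+2))$, set $\phi_{t+1}=\operatorname{proj}_\Phi(\phi_t-\eta_t\widehat g_t)$.
4. Set $S_{t+1}=S_t+1+\big((\sigma^{(t)})^2+\delta_t\big)^{-2}$.

Episodes with a weak response to the command increase the dither used later.

### 3.3 Theoretical Analysis

We first record two bounds. The matrix $P_\delta^+=P^\top(\Gamma+\delta I)^{-1}$ has differential

$$
dP_\delta^+=(I-P_\delta^+P)(dP)^\top(\Gamma+\delta I)^{-1}-P_\delta^+(dP)P_\delta^+ .
$$

Consequently,

$$
\|P_\delta^+\|\le(\sigma^2+\delta)^{-1/2},\qquad \|dP_\delta^+\|\le\frac{2\|dP\|}{\sigma^2+\delta}. \tag{2}
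$$

Applying (2) to $Va$ for each unit vector $a\in\mathbb R^p$ gives

$$
|\widehat g|^2\le C\big[(1+|z|^2)(\sigma^2+\delta)^{-2}+1+|r|^4\big]. \tag{3}
$$

#### 3.3.1 Exchanging Controllers for Commands

Let $\Pi_{[h]}$ and $P_{[h]}$ consist of the rows for the first $h$ actions. Define $\Gamma_{[h]}$, $\sigma_{[h]}$ and $P_{[h]}^+=P_{[h]}^\top\Gamma_{[h]}^{-1}$ accordingly. They depend on the outputs only through $y_{0:h-1}$. With $\sigma_{[0]}=\infty$, we have

$$
\sigma_{[0]}\ge\sigma_{[1]}\ge\dots\ge\sigma_{[H]}=\sigma.
$$

Put $A=12NL^2$.

**Lemma 1 (command exchange).** *Let Assumption 1 hold, $0\le h\le H$, $0<\lambda\le1$ and $|\theta'-\theta|\le\lambda$. For fixed $y$, let*

$$
D_y=\{r:\ \sigma_{[h]}(\theta,y,r)^2>A\lambda,\ |r|^2<1/\lambda\}.
$$

*Along $\theta_s=\theta+s(\theta'-\theta)$, consider*

$$
\frac{dr_s}{ds}=-\big(P_{[h]}^+\,\partial_\theta\Pi_{[h]}\big)(\theta_s,y,r_s)\,(\theta'-\theta),\qquad r_0=r\in D_y, \tag{4}
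$$

*with zero right-hand side if $h=0$. The solution exists on $[0,1]$, and $\sigma_{[h]}$ stays at least half its initial value along it. Moreover,*

$$
|r_s-r|\le\sqrt\lambda,\qquad \Lambda_s:=\frac{\gamma(r_s)}{\gamma(r)}\det\frac{\partial r_s}{\partial r}\in[e^{-3},e^3].
$$

*Let $D'_y$ be the image of $D_y$ under $r\mapsto r_1$. For every bounded measurable function $F$ of $(y_{0:h},r)$,*

$$
\mathbb E_\theta\big[\mathbf 1_{D_y}(r)\,\Lambda_1F(y,r_1)\big]=\mathbb E_{\theta'}\big[\mathbf 1_{D'_y}(r)\,F(y,r)\big]. \tag{5}
$$

The proof is in Appendix A. An ordinary change of variables does not suffice, because in closed loop $y$ is a possibly discontinuous function of $r$.

The next lemma lets us impose responsiveness only at the optimum.

**Lemma 2 (transfer of responsiveness).** *Under Assumption 1, for all $\theta,\theta'$ and $\delta>0$,*

$$
W_\delta(\theta)\le C\Big(1+\frac{|\theta-\theta'|}{\delta}\Big)^2W_\delta(\theta'). \tag{6}
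$$

*Proof.* Put $\lambda=\delta+|\theta-\theta'|$. We have $W_\delta(\theta)\le(\lambda/\delta)^2W_\lambda(\theta)$ and $W_\lambda(\theta')\le W_\delta(\theta')$. It therefore suffices to prove $W_\lambda(\theta)\le CW_\lambda(\theta')$. For $\lambda>1$, this follows from

$$
(L^2+\lambda)^{-2}\le W_\lambda\le\lambda^{-2}.
$$

Let $\lambda\le1$ and $v_h=(\sigma_{[h]}^2+\lambda)^{-2}$. Consider the largest $h\le H-1$ with $\sigma_{[h]}^2>A\lambda$. Either $h=H-1$, or $v_{h+1}\ge((1+A)\lambda)^{-2}$. Since $v_H\le\lambda^{-2}$, in both cases

$$
v_H\le(1+A)^2\sum_{h=0}^{H-1}v_{h+1}\mathbf 1\{\sigma_{[h]}^2>A\lambda\}. \tag{7}
$$

The variable $v_{h+1}$ depends only on $(y_{0:h},r)$. We can thus apply Lemma 1 to the first $h$ actions, which are well conditioned on the event in (7). Singular values are $L$-Lipschitz in $(\theta,r)$, so the flow changes $\sigma_{[h+1]}$ by at most $2L\sqrt\lambda$. On $D_y$ this gives

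$$
v_{h+1}(\theta,y,r)\le81L^4\,v_{h+1}(\theta',y,r_1).
$$

By (5) and $v_{h+1}\le v_H$,

$$
\mathbb E_\theta[\mathbf 1_{D_y}v_{h+1}]\le81L^4e^3W_\lambda(\theta').
$$

The event $|r|^2\ge1/\lambda$ contributes at most $\lambda^{-2}\lambda^2\mathbb E|r|^4=N(N+2)$ to the expectation of each term. This is at most $CW_\lambda(\theta')$, since $W_\lambda\ge(L^2+1)^{-2}$. Summing in (7) completes the proof. ∎

#### 3.3.2 Gradient Estimation

Write $G_\delta(\phi)=\mathbb E_zG(\phi,\delta z)$.

**Theorem 1 (policy gradient from commands).** *Let Assumption 1 hold. For every plant and every $\phi\in\Phi^\circ$:*

*(a) If $\delta>0$, then $\mathbb E\widehat g=\nabla G_\delta(\phi)$.*

*(b) If $\delta=0$ and $\mathbb E_\phi\sigma^{-2}<\infty$, then $G(\cdot,0)$ is differentiable at $\phi$ and $\mathbb E\widehat g=\nabla_\phi G(\phi)$.*

*(c) In both cases, $\mathbb E|\widehat g|^2\le C(1+W_\delta(\phi))$.*

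*Proof.* (a) Fix $\omega$, and let $y(u)$ be the response to the action sequence $u$. Let $n_\delta$ be the density of $\mathcal N(0,\delta^2I_M)$. By causality, the conditional density of $u$ given $(r,\omega)$ is $n_\delta(u-\pi_\phi(y(u),r))$. Hence

$$
G_\delta(\phi)=\mathbb E_\omega\iint c(y(u),r)\,\gamma(r)\,n_\delta\big(u-\pi_\phi(y(u),r)\big)\,dr\,du .
$$

Bounded derivatives and Gaussian tails permit differentiation under the integral. This gives $\nabla G_\delta=\mathbb E[cJ^\top z]/\delta$.

In the inner integral, $u$ and therefore $y$ are constant. The divergence of $cV\gamma n_\delta$ with respect to $r$ integrates to zero, so

$$
\mathbb E\big[V^\top\nabla_rc+c\operatorname{div}_rV-cV^\top r+cV^\top P^\top z/\delta\big]=0.
$$

Subtract this identity and use $J-PV=\delta(\Gamma+\delta I)^{-1}J$ to obtain (a).

(b) Apply Lemma 1 with $h=H$, $\theta=\phi$, $\theta'=\phi+a$ and $\lambda=|a|$. For $F\in\{1,c\}$, let $\widehat g^F$ be (1) with $\delta=0$ and $F$ in place of $c$. Liouville's formula gives

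$$
\frac d{ds}\big[\Lambda_sF(y,r_s)\big]=\Lambda_s\,a^\top\widehat g^F(\phi+sa,y,r_s).
$$

By (3) and Lemma 1, the vector $\mathbf 1_{D_y}\Lambda_s\widehat g^F(\phi+sa,y,r_s)$ is bounded by the integrable function $C(\sigma^{-2}+1+|r|^2)$. As $a\to0$, it converges almost surely to $\widehat g^F(\phi,y,r)$. Also,

$$
\mathbb P_\phi(\sigma^2\le A\lambda)\le A\lambda\,\mathbb E_\phi\big[\sigma^{-2}\mathbf 1\{\sigma^2\le A\lambda\}\big]=o(\lambda),
$$

so $\mathbb P_\phi(r\notin D_y)=o(|a|)$. Identity (5) and dominated convergence now yield

$$
\mathbb E_{\phi+a}[\mathbf 1_{D'_y}F]=\mathbb E_\phi F+a^\top\mathbb E_\phi\widehat g^F+o(|a|). \tag{8}
$$

For $F=1$, the left-hand side is at most $1$ for every direction of $a$. This forces $\mathbb E_\phi\widehat g^1=0$, and hence $\mathbb P_{\phi+a}(r\notin D'_y)=o(|a|)$. Since $c$ is bounded, we may remove the indicator in (8) for $F=c$. This proves (b).

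(c) For $\delta=0$, use (3). For $\delta>0$, condition on $z$ in (3) and use $W_\delta(\phi,\delta z)\le C(1+|z|)^2W_\delta(\phi)$ from Lemma 2. ∎

#### 3.3.3 Online Policy Learning

Define

$$
\psi(\lambda)=1+\sup_{\phi^\star\in\Phi^\star}W_\lambda(\phi^\star),\qquad \varepsilon_t=\inf_{\lambda>0}\Big\{\lambda^2+\frac{\psi(\lambda)}t\Big\}.
$$

Thus $\varepsilon_t$ is the best balance between the cost of dither and the gradient variance at an optimal controller. Also put

$$
\mathcal R_k(T)=\begin{cases}T^{(4-k)/(8-k)},&0\le k<4,\\ \log^2T,&k=4,\\ \log T,&k>4.\end{cases}
$$

**Theorem 2 (adaptive regret bound).** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $\phi_1\in\Phi$ and every $t$,*

$$
\mathbb E[G(\theta_t)-G^\star]\le C\varepsilon_t,\qquad \mathbb E\delta_t^2\le C\varepsilon_t .
$$

*If the problem has index $k$ with constant $\kappa$, then $R_T\le C'\mathcal R_k(T)$ for $T\ge2$, where $C'$ also depends on $k$ and $\kappa$.*

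*Proof.* Let $\mathbb E_t$ denote expectation given the episodes before $t$. Put $d_t=\operatorname{dist}(\phi_t,\Phi^\star)$. Since $S_t\ge t$, we have $\delta_t^{-2}\le t$ and $S_{t+1}\le3S_t$.

Apply Lemma 2 in both directions between $(\phi_t,0)$ and $(\phi_t,\delta_tz)$, and average over $z$. This shows that $\mathbb E_t[S_{t+1}-S_t]$ is within a factor $C$ of $1+W_{\delta_t}(\phi_t)$. Theorem 1(c), and Lemma 2 with a nearest minimizer, then give

$$
\mathbb E_t|\widehat g_t|^2\le C\,\mathbb E_t[S_{t+1}-S_t],\qquad \mathbb E_t[S_{t+1}-S_t]\le C\psi(\delta_t)\Big(1+\frac{d_t^2}{\delta_t^2}\Big). \tag{9}
$$

*Step 1: the dither bounds the optimization error.* We handle the projection with a Moreau envelope, following Davis and Drusvyatskiy (2019). For $\phi\in\Phi$, let

$$
e(\phi)=\min_{\phi'\in\Phi}\{G(\phi')+\beta|\phi'-\phi|^2\}-G^\star,
$$

and let $\bar\phi$ attain the minimum. Optimality gives $2\beta(\phi-\bar\phi)\in\nabla_\phi G(\bar\phi)+\mathsf N_\Phi(\bar\phi)$. By Assumption 2,

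$$
\beta|\bar\phi-\phi|^2\le e(\phi)\le\frac{3\beta^2}{\mu}|\bar\phi-\phi|^2. \tag{10}
$$

It follows that

$$
e(\bar\phi)\le G(\bar\phi)-G^\star=e(\phi)-\beta|\bar\phi-\phi|^2\le\Big(1-\frac\mu{3\beta}\Big)e(\phi).
$$

The iterates of $\phi\mapsto\bar\phi$ therefore converge to $\Phi^\star$. Summing their step lengths with (10) gives

$$
\operatorname{dist}(\phi,\Phi^\star)^2\le36\beta\mu^{-2}e(\phi). \tag{11}
$$

Smoothness and $G(\bar\phi)+\beta|\bar\phi-\phi|^2\le G(\phi)$ imply

$$
\langle\nabla_\phi G(\phi),\bar\phi-\phi\rangle\le-\tfrac\beta2|\bar\phi-\phi|^2 .
$$

Smoothness in the offset gives $|\nabla G_\delta-\nabla_\phi G|\le\beta\delta\sqrt M$.

Use $\bar\phi_t$ as a competitor in $e(\phi_{t+1})$. Since projection is nonexpansive, Theorem 1(a) yields

$$
\begin{aligned}
\mathbb E_te(\phi_{t+1})&\le e(\phi_t)+2\beta\eta_t\langle\nabla G_{\delta_t}(\phi_t),\bar\phi_t-\phi_t\rangle+\beta\eta_t^2\mathbb E_t|\widehat g_t|^2\\
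&\le e(\phi_t)-\tfrac12\beta^2\eta_t|\bar\phi_t-\phi_t|^2+2\beta^2M\eta_t\delta_t^2+\beta\eta_t^2\mathbb E_t|\widehat g_t|^2 .
\end{aligned} \tag{12}
$$

By (10), the first two terms of the last line sum to at most $\frac{t-1}{t+2}e(\phi_t)$. Multiply by $t(t+1)(t+2)$, telescope, and use (9):

$$
t(t+1)(t+2)\,\mathbb Ee(\phi_{t+1})\le C\sum_{s\le t}\mathbb E\big[S_s+s(S_{s+1}-S_s)\big]\le2Ct\,\mathbb ES_{t+1}.
$$

Together with (11), $e(\phi_1)\le2L$ and $\delta_1=1$, this proves

$$
\mathbb Ed_t^2\le C\,\mathbb E\delta_t^2. \tag{13}
$$

The offset has conditional mean zero, and $\nabla_\phi G$ vanishes on $\Phi^\star$. Hence

$$
\mathbb E[G(\theta_t)-G^\star]\le\tfrac\beta2\mathbb E[d_t^2+M\delta_t^2]\le C\,\mathbb E\delta_t^2. \tag{14}
$$

*Step 2: the dither is no larger than necessary.* The sequence $t\varepsilon_t$ is nondecreasing and at least $1$. If $\delta^2>\varepsilon_s$, every sufficiently accurate minimizer $\lambda$ in the definition of $\varepsilon_s$ has $\lambda<\delta$. Since $\psi$ is nonincreasing, it follows that $\psi(\delta)\le s\varepsilon_s$.

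Fix $Q\ge1$, and call episode $s$ *large* if $\delta_s^2>Q\varepsilon_s$. This event is determined before the episode. In a large episode, (9) gives

$$
\mathbb E_s[S_{s+1}-S_s]\le Cs\varepsilon_s+Cs\,d_s^2/Q. \tag{15}
$$

If $s<t$ is not large, then $S_{s+1}\le3Qs^2\varepsilon_s\le3Qt^2\varepsilon_t$. Starting from the last such episode, or from $S_1$ if there is none, we obtain

$$
S_t\le3Qt^2\varepsilon_t+\sum_{s<t,\ s\text{ large}}(S_{s+1}-S_s).
$$

Let $U=\max_{t\le T}\mathbb E\delta_t^2/\varepsilon_t$, which is finite. Take expectations and use (13), (15) and $\sum_{s<t}s\varepsilon_s\le t^2\varepsilon_t$. The result is

$$
U\le3Q+C+CU/Q,
$$

with $C\ge1$ independent of $Q$ and $T$. Choosing $Q=2C$ gives $U\le14C$. With (14), this proves the first two claims.

*Step 3: the rates.* We have

$$
W_\lambda=2\int_0^\infty\mathbb P(\sigma^2\le x)(x+\lambda)^{-3}\,dx .
$$

For $\lambda\le1$, index $k$ therefore implies that $\psi(\lambda)$ is $O(\lambda^{k/2-2})$ if $k<4$, $O(\log(2/\lambda))$ if $k=4$, and $O(1)$ if $k>4$. Take $\lambda=t^{-2/(8-k)}$ in the first case and $\lambda=t^{-1/2}$ otherwise. Then $\varepsilon_t$ is $O(t^{-4/(8-k)})$, $O(\log(2t)/t)$ and $O(1/t)$, respectively. Summation finishes the proof. ∎

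#### 3.3.4 Optimality

The following bounds apply to every learner in the protocol of Section 3.1, including learners that fit dynamics models.

**Theorem 3 (lower bounds).** *For every integer $k\ge0$, there are a controller class with $H=m=p=1$, a cost, and constants $L,\beta,\mu,\kappa,c_k>0$ with the following property. For all sufficiently large $T$ and every learner, some stochastic plant satisfies Assumptions 1 and 2, has index $k$ with constant $\kappa$, and forces*

$$
R_T\ge c_k\,\mathcal R_k(T).
$$

*Let $k\le3$ and let $n\ge2$ be an integer. If the plant's transition probabilities must also have their first $n$ action derivatives bounded by $1$, the statement holds with the lower bound $c_{k,n}T^{(4-k)/(4n+k)}$.*

The proof is in Appendix B. Its controller behaves like $\phi+|r|^2/2$ near $r=0$, with $r\in\mathbb R^k$. The action density is then of order $v^{k/2-1}$ at distance $v$ from the edge of its support. A location family with such an edge has finite Fisher information exactly when $k>4$, a classical fact in nonregular estimation (Ibragimov and Has'minskii 1981). The hard plants hide a feature at this edge.

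#### 3.3.5 Remarks

For $k>4$, Algorithm 1 uses dither of expected variance $O(1/t)$. The dither can be removed entirely if $\sup_{\phi\in\Phi}\mathbb E_\phi\sigma^{-4}<\infty$. Indeed, Theorem 1(b,c) then gives (12) with $\delta_t=0$ and bounded second moments. Under Assumption 2, the same telescoping yields $\mathbb Ed_t^2=O(1/t)$. Thus $R_T=O(\log T)$ using only deterministic controllers.

## 4 Controllers with Lookahead

We now derive responsiveness from the controller's architecture. Let the stacked command be $\tilde x=\tanh(\Sigma r)\in(-1,1)^N$, where $\Sigma$ is invertible and $\tanh$ acts coordinatewise. Consider

$$
\pi_\phi(y,r)=\pi^0_\xi(y,\tilde x)+K\tilde x+d,\qquad \phi=(\xi,K,d). \tag{16}
$$

Here $\pi^0$ is any causal controller that is $C^2$ in $(\xi,\tilde x)$ with uniformly bounded first and second derivatives. We take $\Phi^\circ$ bounded and $\Phi$ of nonempty interior. The vector $d\in\mathbb R^M$ is free. Row $i$ of $K$ has free entries in a set $\mathcal N_i\subset\{1,\dots,N\}$ and zeros elsewhere. Define

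$$
k_\star=1+\min_{\emptyset\ne I\subset\{1,\dots,M\}}\Big(\Big|\bigcup_{i\in I}\mathcal N_i\Big|-|I|\Big). \tag{17}
$$

### 4.1 Generic Responsiveness

**Theorem 4.** *Suppose $k_\star\ge1$. For every plant, Lebesgue-almost every $\phi\in\Phi$ in (16) satisfies $\mathbb E_\phi\sigma^{-k}<\infty$ for all $0<k<k_\star$.*

For dense $K$, $k_\star=N-M+1$ is the familiar small-singular-value exponent of a rectangular random matrix (Rudelson and Vershynin 2009). The proof must also handle sparsity and the dependence of $y$ on $K$. Constants in this section may depend on all the fixed data.

*Proof.* First let $Z=Z_0+K$, where $Z_0$ is fixed and the free entries of $K$ are independent and uniform on a bounded interval. Put $\sigma(Z)=\min_{|v|=1}|Z^\top v|$. We claim that, uniformly over bounded $Z_0$,

$$
\mathbb P(\sigma(Z)\le s)\le Cs^{k_\star}\log^{M-1}(1/s),\qquad 0<s\le\tfrac12. \tag{18}
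$$

If $\sigma(Z)\le s$, there are an index $i$ and a vector $v$ with $v_i=|v|_\infty=1$ and $|Z^\top v|\le\sqrt Ms$. Changing its other coordinates by at most $s$ preserves $|Z^\top v|_\infty\le Cs$. Therefore

$$
\mathbb P(\sigma(Z)\le s)\le(2s)^{1-M}\sum_{i=1}^M\int_{v_i=1,\ |v|_\infty\le2}\mathbb P\big(|Z^\top v|_\infty\le Cs\big)\,dv_{-i}. \tag{19}
$$

Replace row $i$ by $k_\star$ copies. By (17), every collection of the resulting rows has at least as many neighboring columns as members. Hall's marriage theorem therefore assigns distinct columns to the rows: $k_\star$ columns to row $i$, and one to each other row.

For a column assigned to row $j$, condition on all its entries except the one in row $j$. Its inner product with $v$ has magnitude at most $Cs$ with probability at most $\min\{1,C's/|v_j|\}$. Columns are independent, so the integrand in (19) is at most

$$
(C's)^{k_\star}\prod_{j\ne i}\min\{1,C's/|v_j|\}.
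$$

Each factor in the product integrates to $O(s\log(1/s))$. This proves (18), and hence a uniform bound on $\mathbb E\sigma(Z)^{-k}$ for each $k<k_\star$.

For the closed loop, fix $(\xi,r,\omega)$ and substitute $d'=d+K\tilde x$. This substitution preserves volume, and $(K,d')$ stays in a fixed box. Given $d'$, the whole trajectory is independent of $K$. So is $Z_0=\partial_{\tilde x}\pi^0_\xi(y,\tilde x)$. By the chain rule,

$$
\sigma\ge\sigma(Z_0+K)\,\|\Sigma^{-1}\|^{-1}\min_j\cosh^{-2}\big((\Sigma r)_j\big).
$$

The last factor has finite negative moments of every order. Integrating first over $K$, Tonelli's theorem gives $\int_\Phi\mathbb E_\phi\sigma^{-k}\,d\phi<\infty$. Apply this to a sequence $k\uparrow k_\star$. ∎

### 4.2 Random Initialization

An optimal controller might belong to the exceptional set in Theorem 4. Any positive amount of weight decay toward a random initialization excludes this possibility for stationary minimizers.

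**Corollary 5.** *Consider (16) with $k_\star\ge1$, under Assumption 1 and part 1 of Assumption 2. Fix $\tau>0$ and draw $\phi_1$ from a density on $\Phi$. Run Algorithm 1 for the objective*

$$
G(\theta)+\tfrac\tau2|\phi-\phi_1|^2,
$$

*adding $\tau(\phi_t-\phi_1)$ to $\widehat g_t$. For almost every $\phi_1$ for which this objective satisfies part 2 of Assumption 2 with the algorithm's $\mu$, its regret is*

$$
O(\log T)\ \text{ if }k_\star\ge5,\qquad O\big(T^{(4-k_\star)/(8-k_\star)+\epsilon}\big)\ \text{ for every }\epsilon>0\ \text{ if }k_\star\le4 .
$$

*The constants may depend on the plant, $\tau$ and $\phi_1$.*

*Proof.* The function

$$
\phi_1\mapsto\max_{\phi\in\Phi}\{\tau\langle\phi,\phi_1\rangle-G(\phi)-\tfrac\tau2|\phi|^2\}
$$

is convex and hence differentiable almost everywhere. Each maximizer, multiplied by $\tau$, is a subgradient. Thus the penalized objective almost surely has a unique minimizer $\phi^\star$.

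Under Assumption 2 this minimizer is stationary, so $\phi_1=\phi^\star+\nabla_\phi G(\phi^\star)/\tau$. The right-hand side is a Lipschitz function of $\phi^\star$ and maps null sets to null sets. Hence $\phi^\star$ almost surely avoids the exceptional set of Theorem 4. By Markov's inequality, the problem has every index $k<k_\star$.

The penalty gradient is exact and bounded on $\Phi$, so the proof of Theorem 2 applies with adjusted constants. ∎

**Example.** Let commands have dimension $q\ge m$. Suppose the actuators at step $h$ read commands $h,\dots,h+w-1$, so that $N=q(H+w-1)$. A set of rows involving $j$ time steps has at most $mj$ members and at least $q(j+w-1)$ neighboring columns. The minimum in (17) is attained at one full time step, and

$$
k_\star=qw-m+1 .
$$

Under the conditions of Corollary 5, a scalar controller achieves logarithmic regret with a window of five commands. For $q=m\ge4$, a window of two suffices.

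## 5 Discussion

### 5.1 Coupling with Model Learning

Theorem 1 also removes the bias of a learned model. Suppose the state is observed, and that the controller, the cost and a model $\widehat f$ are $C^1$ in all their arguments with bounded derivatives. The model may be fitted to earlier episodes in any way.

Let $g^{\rm mod}(y)$ be the chain-rule gradient that uses the Jacobians of $\widehat f$ along $y$, as in Nan et al. (2025). Let $\widehat y$ be the model rollout with the same initial state, seed and offset as the real episode. For $\delta>0$, set

$$
\widetilde g=g^{\rm mod}(\widehat y)+\widehat g(y)-\widehat g(\widehat y).
$$

The first and third terms have equal expectations. Both estimate the gradient of the model's dithered cost, by pathwise differentiation and by Theorem 1(a), respectively. Therefore $\mathbb E\widetilde g=\nabla G_\delta$ for every such model. If all one-step predictions in an episode are correct, then $\widehat y=y$ and $\widetilde g=g^{\rm mod}(y)$.

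Suppose in addition that $P$ does not depend on $y$, as for additive feedforward and feedback terms, and that the models are uniformly Lipschitz. Both rollouts then have the same $\sigma$, so $\widetilde g$ satisfies (3). Theorem 2 consequently holds with $\widetilde g$, with a constant that also depends on the bound for $g^{\rm mod}$. This corrected method needs neither convergence of the model nor a separation of time scales.

### 5.2 Limitations

Assumption 2 is a real restriction on the closed loop, although it concerns only the expected cost. Theorem 1 does not need it. We have not proved convergence of the unmodified algorithm of Nan et al.

A positive index requires $N\ge mH$. Splines with fewer random coefficients than actions have index zero, so only the $\sqrt T$ bound applies to them. Strongly correlated commands can have a large index with a poor constant $\kappa$, which may also grow quickly with the horizon.

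The lower bounds are worst-case statements over problems of a given index, and they use stochastic plants. A particular controller or plant may permit faster learning. Finally, (1) requires second derivatives of the controller, and we report no hardware experiments.

## 6 Conclusion

Because commands reach a plant only through a known controller, their randomness yields policy gradients without derivatives of the plant. For smooth controllers and a smooth PL objective, the minimax regret is governed by how often the optimal controller responds weakly to its commands. It falls from $\sqrt T$ to $\log T$ as the responsiveness index grows, with a transition at four. For the architecture of Section 4, a sufficient index can be obtained from a short lookahead window and weight decay toward a random initialization. The corresponding rates for low-dimensional commands on plants with known regularity are not settled here.

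## Appendix

### A. Proof of Lemma 1

The case $h=0$ is immediate, so let $h\ge1$.

**The flow.** Fix $y$. Let $X$ be the vector field in (4), and let $\bar\sigma\le L$ be the initial value of $\sigma_{[h]}$. As long as $\sigma_{[h]}\ge\bar\sigma/2$, we have

$$
|X|\le2L\lambda/\bar\sigma\le\sqrt\lambda .
$$

Up to that time, $\sigma_{[h]}$ changes by at most

$$
L\lambda+2L^2\lambda/\bar\sigma\le3L^2\lambda/\bar\sigma\le\bar\sigma/4 .
$$

It therefore never reaches $\bar\sigma/2$, and the solution exists on $[0,1]$.

By (2), $\|\partial_rX\|\le12L^2\lambda/\bar\sigma^2\le1/N$. Liouville's formula gives $|\log\det(\partial r_s/\partial r)|\le1$. Also,

$$
|\log\gamma(r_s)-\log\gamma(r)|\le|r|\sqrt\lambda+\lambda/2\le3/2 .
$$

This proves the bound on $\Lambda_s$.

The map $\mathcal T_y:r\mapsto r_1$ is a $C^1$ diffeomorphism from $D_y$ onto the open set $D'_y$. It and its inverse are jointly measurable in $y$ and $r$. By (4), $\Pi_{[h]}$ is constant along the flow, so

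$$
\Pi_{\theta',[h]}(y,\mathcal T_yr)=\Pi_{\theta,[h]}(y,r). \tag{20}
$$

**Disintegration of the closed loop.** Fix $\omega$. For $u\in\mathbb R^{mh}$, let $y(u)$ denote the resulting outputs $y_{0:h}$. Consider the manifold

$$
\mathcal M_{\theta,u}=\{r:\ \Pi_{\theta,[h]}(y(u),r)=u,\ \sigma_{[h]}(\theta,y(u),r)>0\}.
$$

Let $\nu_{\theta,u}$ be its surface measure divided by $\sqrt{\det\Gamma_{[h]}}$. Write $u_\theta(r)$ for the first $h$ closed-loop actions. We claim that, for every measurable $\Psi\ge0$,

$$
\int\Psi(u_\theta(r),r)\,\mathbf 1\{\sigma_{[h]}>0\}\,dr=\int_{\mathbb R^{mh}}\int\Psi(u,r)\,\nu_{\theta,u}(dr)\,du. \tag{21}
$$

We use the coarea formula (Federer 1969). For a $C^1$ submersion from a manifold to $\mathbb R^m$, it expresses the volume measure as the integral, over levels, of the surface measures divided by the Jacobian of the submersion.

For $h=0$, (21) is trivial. Suppose it holds for $h$. By causality, every seed in $\mathcal M_{\theta,u}$ produces the actions $u$ and the same outputs $y(u)$. On this manifold, the next action is therefore the *smooth* function

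$$
r\mapsto\pi_{\phi,h}(y(u),r)+b_h .
$$

The tangent space of the manifold is $\ker P_{[h]}$. By the Schur complement formula, the Jacobian of the next action along that space is

$$
\sqrt{\det\Gamma_{[h+1]}/\det\Gamma_{[h]}},
$$

with the empty determinant equal to $1$. It is positive exactly where $\sigma_{[h+1]}>0$. Applying the coarea formula on that open subset proves (21) for $h+1$.

**Change of variables on each level set.** Fix $u$ and put $y=y(u)$. By (20), $\mathcal T_y$ maps $\mathcal M_{\theta,u}\cap D_y$ onto $\mathcal M_{\theta',u}\cap D'_y$.

Locally, complete $\Pi_{\theta',[h]}(y,\cdot)$ to a coordinate system by adding coordinates $w$. Then $\Pi_{\theta,[h]}(y,\cdot)$ and $w\circ\mathcal T_y$ form coordinates near the preimage. In either system, the measure $\nu$ is $|\det\partial r/\partial(u,w)|\,dw$. The chain rule shows that $\mathcal T_y$ carries $|\det\partial_r\mathcal T_y|\,\nu_{\theta,u}$ on $D_y$ to $\nu_{\theta',u}$ on $D'_y$. Consequently,

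$$
\int_{D_y}\Lambda_1F(y,\mathcal T_yr)\,\gamma(r)\,\nu_{\theta,u}(dr)=\int_{D'_y}F(y,r)\,\gamma(r)\,\nu_{\theta',u}(dr).
$$

Integrate over $u$, use (21) on both sides, and average over $\omega$. This gives (5) for $F\ge0$, and linearity gives the general case. ∎

### B. Proof of Theorem 3

Notation in this appendix is local. The positive constants $c,C$ depend only on $k$ and, where it appears, $n$. We write $\asymp$ for equality up to such constants.

#### B.1 The Instances

Let $\alpha=k/2$, $N=\max\{k,1\}$ and $\Phi=[-1/4,1/4]$. Put $\rho(r)=\sqrt{1+|r|^2}-1$ for $k\ge1$, and $\rho=0$ for $k=0$. The controller is

$$
u=\rho(r)+x,\qquad x=\phi+b .
$$

The plant returns $u$ and a bit $Y$ with

$$
\mathbb P(Y=1\mid u)=\tfrac12+a\zeta(u),\qquad |a|\le a_0 .
$$

The smooth compactly supported function $\zeta$ will be chosen below, and $a$ is unknown. The cost is $\ell(u-\rho(r))+Y$, where $\ell(x)=x^2/(1+x^2)$. Thus

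$$
G_a(x)=\ell(x)+\tfrac12+aB(x),\qquad B(x)=\mathbb E\,\zeta(x+\rho).
$$

Assumption 1 holds with an absolute constant. For $k\ge1$ we have $\sigma=|r|/\sqrt{1+|r|^2}$. Hence all these instances have index $k$, with $\kappa$ depending only on $k$.

#### B.2 An Information Bound

**Lemma 3.** *Let $g=|B'(0)|>0$. Suppose $w\in(0,1]$ and $I>0$ satisfy*

$$
a_0\|\zeta\|_\infty\le\tfrac1{100},\qquad a_0\|B''\|_\infty\le\tfrac14,\qquad a_0g\le\tfrac w8, \tag{22}
$$

$$
\mathbb E\,\zeta(x+\rho)^2\le I\Big(1+\frac{\min\{x^2,1\}}{w^2}\Big)\quad\text{for all }x. \tag{23}
$$

*Then Assumption 2 holds with $\beta=6$ and $\mu=1$. Under a suitable prior on $a$, the average regret $R$ of any learner satisfies*

$$
R\ge c\,\frac{g^2}{I}\log\Big(1+\frac{T}{1+(a_0^2I)^{-1}+R/w^2}\Big). \tag{24}
$$

*Proof.* We have $\ell''\ge5/4$ on $\Phi$ and $|\ell''|\le2$ everywhere. Hence $G_a''\ge1$ on $\Phi$ and $|G_a''|\le3$ everywhere. The minimizer $x_a$ in $\Phi$ satisfies $|x_a|\le a_0g\le w/8$, so it is interior. This verifies Assumption 2.

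Outside $\Phi$, we have $G_a(x)-G_a(0)\ge1/17-2/100>1/30$. Thus, for all real $x$,

$$
\Delta_a(x):=G_a(x)-G_a(x_a)\ge\tfrac1{30}\min\{(x-x_a)^2,1\}. \tag{25}
$$

Moreover, $\partial_ax_a=-B'(x_a)/G_a''(x_a)$ and $|B'(x_a)-B'(0)|\le g/4$. Hence $\partial_ax_a$ has constant sign and magnitude at least $g/4$.

Given the past and the choice $x_t$, episode $t$ has Fisher information about $a$ at most

$$
5\,\mathbb E_r\zeta(x_t+\rho)^2\le CI\big(1+\Delta_a(x_t)/w^2\big).
$$

Here we used (23), (25) and $|x_a|\le w/8$. Episode scores are martingale differences, so their expected informations add.

Take the prior density $a_0^{-1}\cos^2(\pi a/(2a_0))$ on $[-a_0,a_0]$. It vanishes at the endpoints and has Fisher information $\pi^2/a_0^2$. For a regular experiment with information $\mathcal I(a)$, the van Trees inequality (Gill and Levit 1995) states that every estimator $\widehat x$ satisfies

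$$
\mathbb E(\widehat x-x_a)^2\ge\frac{(\mathbb E\,\partial_ax_a)^2}{\pi^2/a_0^2+\mathbb E\,\mathcal I(a)},
$$

where expectations include the prior. Our experiment is regular because its Bernoulli probabilities are affine in $a$ and bounded away from $0$ and $1$.

Apply the inequality to $\widehat x=\operatorname{proj}_\Phi x_t$, using the first $t-1$ episodes. With (25),

$$
\mathbb E\Delta_a(x_t)\ge\frac{cg^2}{a_0^{-2}+It+IR/w^2}.
$$

Summing over $t$ gives (24). ∎

#### B.3 Choice of the Plant

Fix a smooth function $\chi$ supported in $[-1,1]$, with $|\chi|\le1$, nonincreasing on $[0,\infty)$, and with $\chi'(0)<0$. Let $B_w(x)=\mathbb E\chi((x+\rho)/w)$. For $k\le4$ and $w\le1$, we claim that

$$
-B_w'(0)\asymp w^{\alpha-1},\qquad \|B_w''\|_\infty\le Cw^{\alpha-2}, \tag{26}
$$

$$
\mathbb P(|x+\rho|\le w)\le Cw^\alpha\Big(1+\frac{\min\{x^2,1\}}{w^2}\Big). \tag{27}
$$

These are immediate for $k=0$. For $k\ge1$, the identity $|r|^2=\rho(\rho+2)$ shows that $\rho$ has density

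$$
q(v)=v^{\alpha-1}\tilde q(v),\qquad \tilde q(v)=C_k(v+2)^{\alpha-1}(v+1)e^{-v(v+2)/2},\qquad v>0.
$$

The first claim follows from

$$
-B_w'(0)=w^{\alpha-1}\int_0^1(-\chi'(v))\,v^{\alpha-1}\tilde q(wv)\,dv .
$$

If $x\ge-2w$, the event $|x+\rho|\le w$ implies $\rho\le3w$, which has probability at most $Cw^\alpha$. This gives the other two claims for such $x$.

If $x<-2w$, then on the interval $|x+v|\le w$ we have $v>w$ and $v\asymp|x|$. The formula for $q$ gives there

$$
|q''(v)|\le Cw^{\alpha-3},\qquad q(v)\le Cw^{\alpha-3}\min\{x^2,1\}.
$$

Two integrations by parts give the bound on $B_w''$. Integration over the interval gives (27).

**Case $k\le3$.** For a real number $n\ge2-\alpha$, choose

$$
w=T^{-1/(2n+\alpha)},\qquad \zeta(u)=\chi(u/w),\qquad a_0=cw^n,\qquad I=Cw^\alpha .
$$

For small enough $c$, (26) and (27) imply (22) and (23). We have $g^2/I\asymp w^{\alpha-2}$ and $(a_0^2I)^{-1}\asymp T$.

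Either $R\ge w^{\alpha-2}$, or $R/w^2\le w^{\alpha-4}\le T$. In the second case, the logarithm in (24) is bounded below by a positive constant. In both cases,

$$
R\ge cw^{\alpha-2}=c\,T^{(4-k)/(4n+k)} .
$$

Taking $n=2-\alpha$ gives $cT^{(4-k)/(8-k)}$. For an integer $n\ge2$, a small enough constant in $a_0$ bounds the first $n$ derivatives of $a\zeta$ by $1$. This proves the statement about smooth plants.

**Case $k=4$.** Choose an integer $j_0$ with $w=2^{-j_0}\asymp T^{-1/4}$, and set

$$
\zeta(u)=\sum_{j=0}^{j_0}2^j\chi(2^ju).
$$

By (26), all terms contribute to $B'(0)$ with the same sign. Hence $g\asymp j_0$ and $\|B''\|_\infty\le C/w$. The function $\zeta$ is supported in $[-1,1]$ and satisfies $|\zeta(u)|\le C/(|u|+w)$. Since $q(v)\le C\min\{v,1\}$,

$$
\mathbb E\zeta(x+\rho)^2\le C\int_{-1}^1\frac{|u|+\min\{|x|,1\}}{(|u|+w)^2}\,du\le C\Big(j_0+\frac{\min\{|x|,1\}}w\Big).
$$

Lemma 3 therefore applies with $I=Cj_0$ and $a_0=cw/j_0$. Either $R\ge j_0^2$, or the denominator inside the logarithm in (24) is $O(\sqrt T\log^2T)$. Since $g^2/I\asymp j_0\asymp\log T$, both alternatives give $R\ge c\log^2T$ for large $T$.

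**Case $k\ge5$.** Take $\zeta=\chi$, $w=I=1$, and a sufficiently small constant $a_0$. The density $q$ is positive on $(0,\infty)$, so $g>0$. Inequality (24) becomes

$$
R\ge c\log\Big(1+\frac T{C+R}\Big),
$$

which implies $R\ge c'\log T$ for large $T$.

In each case, some value of $a$ has regret at least the prior average $R$. This proves Theorem 3. ∎
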